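# One Subsample for Gaussian Mixture Regressions of Every Order: Sharp Likelihood Error for Light-tailed Data in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper constructs a positively weighted subsample that reproduces the full-data log-likelihood of all Gaussian mixture regressions whose component parameters lie in a given compact set. It needs no pilot estimate and no knowledge of the number of components. For light-tailed data in fixed dimension $d$, $O\{(\log n)^\kappa\}$ of the $n$ rows make the total error tend to zero. The exponent is explicit, and $\kappa=2d$ for Gaussian covariates. If the true model is regular, the subsample estimator is then asymptotically normal at rate $\sqrt n$ with the full-data variance, even when the number of components is estimated. Likelihood ratios and posteriors are preserved in singular models as well. Under a correct model and a matching lower bound on the covariate density, we determine the order of the logarithm of the best uniform error for every diverging subsample size up to $n^{1-\eta}$, $\eta>0$. Under the same conditions, no summary of any kind stores the log-likelihood to unit accuracy in fewer bits, up to a constant factor.

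**Keywords** *data reduction; likelihood approximation; lower bound; moment matching; order selection*

## 1 Introduction

Finite mixtures of regressions describe populations in which the relation between a response and its covariates differs across latent groups (McLachlan and Peel, 2000). An analysis usually involves many fits, since the number of components $J$ is unknown and the likelihood has local maxima. With massive data each fit is expensive.

Subsampling reduces this cost. Building on Wang et al. (2018), Lee et al. (2023) maximized an inverse probability weighted likelihood based on $r$ of the $n$ rows. Their main theorem gives asymptotic normality at rate $\sqrt r$ when $J$ is known and the information matrix is nonsingular. They derived optimal sampling probabilities and left the choice of $J$ open. Conditional likelihood (Wang and Kim, 2022), empirical likelihood weighting (Fan et al., 2026), stratification (Wang et al., 2026) and design-based selection (Yang et al., 2026) reduce the variance for a given model. One-step and moment-assisted corrections reach the full-data variance when $r$ grows faster than $\sqrt n$ (Su et al., 2023; Su and Wang, 2024), again for one regular model. Coresets for Gaussian mixture densities control the whole likelihood, for arbitrary data, but their size grows with $J$ and as $\varepsilon^{-2}$ in the relative error $\varepsilon$ (Lucic et al., 2018).

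In this paper, we keep the weighted objective of Lee et al. (2023) and change how the rows and weights are chosen. The dimension is fixed, the component parameters lie in a compact set, and the data have light tails. The last condition is stronger than their moment conditions. We obtain three results.

1. The error in the average log-likelihood is at most $\exp(-cr^{1/\kappa})$ with high probability, simultaneously for all $J$ and all parameter values. The model may be singular or misspecified.
2. For a correct and regular model, $r\ge C(\log n)^\kappa$ rows give asymptotic normality at rate $\sqrt n$ with the efficient variance, with $J$ selected from the subsample.
3. For a correct model whose covariate tails are exactly of the assumed order, $\kappa$ is the best possible exponent for approximating the likelihood. This is so already for two-component fits with unrestricted mixing proportions, and even if artificial rows and negative weights are allowed. A corresponding bound in bits applies to arbitrary summaries.

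The construction uses known ideas. Matching moments within bins to preserve a likelihood is the data squashing of DuMouchel et al. (1999). Our reduction step is Carathéodory's, localized as in Litterer and Lyons (2012) and randomized as in Deville and Tillé (2004). Related compressions have been proposed for generalized linear models (Huggins et al., 2017) and for nonparametric maximum likelihood in exponential family mixtures (Zhang, 2026). Our contribution is the exact order of the required size for mixture regression, uniformly in $J$, together with the lower bounds.

Section 2 presents the method and its theory, Section 3 gives examples, and Section 4 concludes. All proofs are in the Supplementary Material below.

## 2 Mixture Regression Models and an Optimal Subsampling Strategy

### 2.1 Mixtures of Gaussian Linear Regressions

Let $x=(1,u^T)^T\in\mathbb R^d$, $d\ge2$, be the covariate and $y$ the response. Write $z=(x^T,y)^T$. For volumes and polynomials we identify $z$ with $(u,y)\in\mathbb R^d$.

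The component parameters $(\beta,\sigma)$ range over a compact set $\mathcal K\subset\mathbb R^d\times(0,\infty)$ with nonempty interior. We also index a component by $v=(-\beta^T,1)^T/\sigma$, so that its density is
$$
\phi_v(z)=(2\pi\sigma^2)^{-1/2}\exp\{-(v^Tz)^2/2\}.
$$
Let $\mathcal H$ be the set of probability measures on $\mathcal K$, and let $\mathcal H_J$ contain those with at most $J$ atoms. The conditional density of $y$ and the full-data log-likelihood are
$$
f_H(z)=\int\phi_v(z)\,dH,\qquad \ell(H)=\sum_{i=1}^n\log f_H(z_i).
$$
A $J$-component mixture has parameter $\theta=(\beta_1,\dots,\beta_J,\sigma_1,\dots,\sigma_J,p_1,\dots,p_{J-1})$.

Put $V=\max(1,\max_{\mathcal K}\|v\|)$ and $C_0=V^2/2+\max_{\mathcal K}|\log(\sigma\sqrt{2\pi})|$. Since $\|z\|\ge1$,
$$
|\log f_H(z)|\le C_0\|z\|^2\qquad(H\in\mathcal H).\tag{1}
$$

### 2.2 Estimation and Optimal Subsample Size

#### 2.2.1 Estimation from a Moment-matched Subsample

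Given weights $w_i\ge0$, at most $r$ of which are positive, define
$$
\ell^*(H)=\sum_iw_i\log f_H(z_i),\qquad \Delta=\sup_{H\in\mathcal H}|\ell^*(H)-\ell(H)|.
$$
The weighted EM algorithm of Lee et al. (2023) applies to $\ell^*$, with $w_i$ in place of the inverse probabilities. Let $D_m=\binom{m+d}{d}$ be the number of monomials in $(u,y)$ of degree at most $m$.

---

**Algorithm 1** Reduction of a group of weighted rows at degree $m$.

Repeat the following while more than $D_m$ weights are positive.

1. Take $D_m+1$ rows with positive weight. Find a nonzero vector $a$, supported on them, such that $\sum_i a_iT(z_i)=0$ for all monomials $T$ of degree at most $m$.
2. Let $\lambda_+$ and $\lambda_-$ be the largest numbers for which $w+\lambda_+a\ge0$ and $w-\lambda_-a\ge0$. Replace $w$ by the first vector with probability $\lambda_-/(\lambda_++\lambda_-)$, and by the second otherwise.

---

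Because $\sum_i a_i=0$, both step lengths are finite. Each iteration removes a row and preserves all moments of degree at most $m$. It also preserves the expected weights, so $\ell^*$ is unbiased for $\ell$ if all weights start at one.

For $k\ge1$, intersect the shell $\{2^{k-1}\le\|z\|<2^k\}$ with a lattice of cubes of diameter $(10V^22^k)^{-1}$. Call the resulting sets *cells*. The *load* of a cell is the sum of $\|z_i\|^2$ over its rows.

---

**Algorithm 2** Two-step selection of at most $r\ge D_6$ rows.

1. For each $m\ge6$ with $D_m\le r$, let each of the $\lfloor r/D_m\rfloor-1$ cells of largest load form a group. Pool the remaining rows into one further group, and compute
$$
\bar\varepsilon_m=2^{-m}+\frac{2C_0}{n}\sum_{i\text{ pooled}}\|z_i\|^2 .
$$
Choose the $m$ that minimizes $\bar\varepsilon_m$.
2. Starting from unit weights, apply Algorithm 1 at this degree to each group.

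---

We use the following assumptions. Throughout, $L=\log n$ and $1/\infty=0$. The positive constants $c$ and $C$ may change from line to line. They may depend on $d$, $\mathcal K$, the data distribution and fixed exponents, but not on $n$, $r$, $J$ or $H$. "With high probability" means with probability tending to one.

**Assumption 1.** *The rows are independent and identically distributed. There are $\alpha\in(0,\infty]$ and finitely many vectors $b_j$ such that, for all $t\ge1$,*
$$
P(\|u\|>Ct^{1/\alpha})+P\Big(\min_j|y-x^Tb_j|>Ct^{1/2}\Big)\le e^{-t}.
$$

**Assumption 2.** *The conditional density of $y$ is $f_{H_0}$, where $H_0\in\mathcal H$ has exactly $J_0<\infty$ support points and parameter $\theta_0$.*

**Assumption 3.** *The atoms of $H_0$ are interior to $\mathcal K$, no other member of $\mathcal H_{J_0}$ gives the same distribution of $z$, and the Fisher information $M$ at $\theta_0$ is positive definite.*

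Assumption 1 covers exponential tails ($\alpha=1$), Gaussian tails ($\alpha=2$) and bounded covariates ($\alpha=\infty$). Its condition on $y$ follows from Assumption 2. Algorithm 2 uses neither $\alpha$ nor the $b_j$. Define
$$
\kappa=d+\frac{d-1}{\alpha}+\frac12+d\max\Big(\frac1\alpha,\frac12\Big),\qquad
\Lambda=\max\Big\{r^{1/\kappa},\ \big(r/L^{\kappa-d}\big)^{1/d}\Big\}.
$$

**Theorem 1.** *For every data set, every output of Algorithm 2 satisfies $\Delta\le n\min_m\bar\varepsilon_m$. Under Assumption 1, as $r,n\to\infty$,*
$$
\Delta\le n\,e^{-c\Lambda}\quad\text{with high probability}.\tag{2}
$$
*In particular, for each $\gamma>0$ there is $C_\gamma$ such that $r\ge C_\gamma L^\kappa$ gives $\Delta\le n^{-\gamma}$ with high probability.*

Let $\tilde H_J$ maximize $\ell^*$ over $\mathcal H_J$, with parameter $\tilde\theta_J$, and let $\hat\theta_J$ be the full-data counterpart. Let $\tilde J$ maximize $\ell^*(\tilde H_J)-JL^2$ over $1\le J\le n$. The squared Hellinger distance is $h^2(H,H')=1-E\int(f_Hf_{H'})^{1/2}dy$. Statements about parameters hold after relabelling the components.

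**Theorem 2.** *Let Assumptions 1 and 2 hold and $r,n\to\infty$. There are constants $c,C$ with the following properties.*

*(i) If $r\ge CL^\kappa$, then with high probability $h^2(\tilde H_J,H_0)\le CJL/n$ for all $J_0\le J\le n$.*

*(ii) If Assumption 3 holds, then $\|\tilde\theta_{J_0}-\hat\theta_{J_0}\|\le e^{-c\Lambda}$ with high probability.*

*(iii) If Assumption 3 holds and $r\ge CL^\kappa$, then $P(\tilde J=J_0)\to1$ and*
$$
\sqrt n\,(\tilde\theta_{\tilde J}-\theta_0)\longrightarrow N(0,M^{-1})\quad\text{in distribution}.
$$
*Moreover, $-n^{-1}\nabla^2\ell^*(\tilde\theta_{\tilde J})\to M$ in probability.*

Part (ii) replaces the subsampling error $r^{-1/2}$ in Theorem 1 of Lee et al. (2023) by one that decays faster than every power of $r$. Part (iii) removes the need to know $J_0$ and provides standard errors. Part (i) covers overfitted models, whose information matrix is singular.

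The next consequences need no model assumption. Under Assumption 1, Theorem 1 makes their errors smaller than any given power of $1/n$ with $O(L^\kappa)$ rows.

**Corollary 1.** *The following hold for every data set.*

*(i) For any two hypotheses in $\mathcal H$, the likelihood ratio statistics based on $\ell^*$ and $\ell$ differ by at most $4\Delta$.*

*(ii) For any prior on $\mathcal H$, the two posteriors are within $2\Delta$ in total variation.*

*(iii) If $\tilde H$ and $\hat H$ maximize $\ell^*$ and $\ell$ over all of $\mathcal H$, and $\Delta\le1$, then $\max_{i\le n}|f_{\tilde H}(z_i)/f_{\hat H}(z_i)-1|\le C\Delta^{1/2}$.*

#### 2.2.2 Optimal Subsample Size and Computing Time

We now show that (2) cannot be improved beyond the constant $c$. This requires the covariate tails to be no lighter than Assumption 1 allows.

**Assumption 4.** *The vector $u$ has a density. If $\alpha<\infty$, the density is at least $\exp(-C\|u\|^\alpha)$ for all large $\|u\|$. If $\alpha=\infty$, it is bounded away from zero on some ball.*

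**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, fix $\eta\in(0,1)$, and let $r\to\infty$ with $r\le n^{1-\eta}$. With high probability, all points $z_i'=(1,u_i'^T,y_i')^T$, $i\le r$, and all real numbers $w_0,w_1,\dots,w_r$ satisfy*
$$
\sup_{H\in\mathcal H_2}\Big|\ell(H)-w_0-\sum_{i=1}^rw_i\log f_H(z_i')\Big|\ge n\,e^{-C\Lambda}.
$$

The best possible error is therefore $n\exp\{-\Theta(\Lambda)\}$, and the smallest size that achieves $\Delta\le1$ has exact order $L^\kappa$.

One might hope to do better by also storing full-data moments, or by using some other summary. A *$B$-bit summary* consists of a measurable map from data sets to $\{0,1\}^B$ and a decoder that assigns a function $\check\ell$ to each string. Neither is restricted computationally.

**Theorem 4.** *Under Assumption 1, rounding the output of Algorithm 2 gives a summary of $O(L^{\kappa+1})$ bits such that $\sup_{\mathcal H}|\check\ell-\ell|\le1$ with high probability. Under Assumptions 1, 2 and 4, there is $c>0$ such that any summaries with $B\le cL^{\kappa+1}$ satisfy*
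$$
P\Big(\sup_{\mathcal H_2}|\check\ell-\ell|\le1\Big)\to0 .
$$

Theorems 3 and 4 concern the likelihood as a function, with all mixing proportions allowed. They do not say that one prespecified estimate needs this much storage. For the weaker goal of approximate sufficiency in a regular model, see Hayashi and Tan (2018).

**Remark 1.** *Under Assumption 1, a subsample with $O(L^\kappa)$ rows and $\Delta\le n^{-\gamma}$ can be computed, with high probability, in one pass and $O(n)$ arithmetic operations. Integer parts and logarithms count as single operations. This is the same order in $n$ as computing the probabilities of Lee et al. (2023). Section S.1 gives the details.*

## 3 Examples

Table 1 evaluates the bounds for data from a Gaussian mixture regression. Each entry is both necessary and sufficient, up to a constant factor.

Table 1: Size needed to reproduce the log-likelihood to within one unit.

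| Covariates | $\alpha$ | Rows | Bits |
|---|---|---|---|
| Uniform on a cube | $\infty$ | $L^{(3d+1)/2}$ | $L^{(3d+3)/2}$ |
| Nondegenerate Gaussian | $2$ | $L^{2d}$ | $L^{2d+1}$ |
| Independent Laplace | $1$ | $L^{3d-1/2}$ | $L^{3d+1/2}$ |

The dependence on the fitted order is abrupt. For $J=1$ the log-density is quadratic, so Algorithm 1 reproduces the likelihood exactly with $\binom{d+2}{2}$ rows. For $J=2$ the sizes in Table 1 are needed. Allowing more components, or an arbitrary mixing distribution, costs only a further constant factor.

These comparisons are asymptotic. The main simulations of Lee et al. (2023) have Gaussian covariates with $d=4$ and $n=10^5$. There $L^{8}$ exceeds $n$, and we claim no gain at that sample size. For a given data set, $\min_m\bar\varepsilon_m$ is a computable bound on $\Delta/n$.

## 4 Conclusion

For light-tailed data in fixed dimension, one subsample of polylogarithmic size preserves the likelihood of Gaussian mixture regressions of every order over a compact set of component parameters. We found the optimal exponent and showed that, in a regular model, the subsample supports order selection and fully efficient estimation.

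Several questions remain. We have not determined the constant in the exponent of (2), or the optimal size under polynomial covariate tails. The lower bounds use arbitrarily small mixing proportions, and a smaller exponent may suffice when these are bounded away from zero.

## Supplementary Material

For $t\ge1$ put $R_t=\max(t^{1/\alpha},t^{1/2})$, and let $t_*=\min(r^{1/\kappa},L)$. The definitions give
$$
t^{(d-1)/\alpha+1/2}R_t^d=t^{\kappa-d},\qquad \Lambda^dt_*^{\kappa-d}=r,\qquad t_*\le\Lambda.\tag{3}
$$
We write $P_n$ for the empirical distribution and $\mu(F)=\int F\,d\mu$. Under Assumption 1, $z$ has moments of all orders.

### S.1 Proofs of Theorem 1 and Remark 1

**Lemma 1.** *Let $K\ge2$, and let $z,z_0$ lie in shell $k$ with $\|z-z_0\|\le(5KV^22^k)^{-1}$. For every $H\in\mathcal H$, the Taylor polynomial $T$ of degree $m$ of $\log f_H$ at $z_0$ satisfies $|\log f_H(z)-T(z)|\le K^{-m}/2$.*

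*Proof.* For complex $s$ with $|s|\le K$, put $\zeta=s(z-z_0)$. Then
$$
\frac{f_H(z_0+\zeta)}{f_H(z_0)}=\int\exp\{-(v^Tz_0)(v^T\zeta)-(v^T\zeta)^2/2\}\,\frac{\phi_v(z_0)\,dH}{f_H(z_0)} .
$$
The integrating measure is a probability measure, and the exponent has modulus at most $1/5+1/200<1/4$. The ratio is therefore within $e^{1/4}-1<0.3$ of one. Its logarithm is analytic in $s$ and bounded by $1/2$ on $|s|\le K$. By Cauchy's estimate, its $j$th Taylor coefficient has modulus at most $K^{-j}/2$. Set $s=1$ and sum over $j>m$. ∎

*Proof of Theorem 1.* There are at most $\lfloor r/D_m\rfloor$ groups, and each retains at most $D_m$ rows. Within a group, the original and final weights are nonnegative and give the same sum to every polynomial of degree at most $m$. By Lemma 1 with $K=2$, an unpooled cell with $n'$ rows contributes at most $n'2^{-m}$ to $\Delta$. By (1) and the matching of $\|z\|^2$, the pooled group contributes at most $2C_0\sum_{\text{pooled}}\|z_i\|^2$. This proves the first claim.

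Now let $t=2t_*$ and
$$
U_t=\Big\{z:\|u\|\le Ct^{1/\alpha},\ \min_j|y-x^Tb_j|\le Ct^{1/2}\Big\},
$$
so that $P(U_t^c)\le e^{-t}$. The unit neighbourhood of $U_t$ has volume at most $Ct^{(d-1)/\alpha+1/2}$ and lies in $\{\|z\|\le CR_t\}$. The cubes used in shell $k$ have volume $c2^{-kd}$. Summing over $k$ with $2^k\le CR_t$ shows that at most $Ct^{\kappa-d}\le Cr/\Lambda^d$ cells meet $U_t$.

Take $m=\lfloor c\Lambda\rfloor$ with $c$ small. Since $D_m\le(m+1)^d$, the number $\lfloor r/D_m\rfloor-1$ exceeds this count. The algorithm keeps the cells of largest load, so
$$
\bar\varepsilon_m\le2^{-m}+2C_0P_n(\|z\|^21_{U_t^c}).
$$
If $t_*=L$, the last term vanishes with probability at least $1-ne^{-2L}$. Otherwise $t=2\Lambda$, and the Cauchy–Schwarz inequality bounds its expectation by $Ce^{-\Lambda}$. Markov's inequality then gives (2). Finally, $r\ge C_\gamma L^\kappa$ implies $\Lambda\ge C_\gamma^{1/d}L$, which gives the last claim. ∎

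*Proof of Remark 1.* Divide each lattice cube into $\lceil n^{1/(2d)}\rceil^d$ equal cubes, thereby dividing cells into subcells. As rows arrive, apply Algorithm 1 within each subcell at the constant degree $m_0=\max\{6,\lceil2d(\gamma+1)\rceil\}$. This costs $O(1)$ operations per row. By Lemma 1 it changes the log-likelihood by at most $n(2n^{1/(2d)})^{-m_0}\le n^{-\gamma}/2$. It leaves every weighted cell load unchanged.

With high probability all rows have norm at most $CR_{2L}$. Then an array of $n^{1/2}L^C$ subcells suffices, and at most $n^{1/2}L^C$ rows survive. Run Algorithm 2 on these rows, starting from their current weights, with $r=\lceil C_{\gamma+1}L^\kappa\rceil$. This takes $n^{1/2}L^C$ operations. The proof of Theorem 1 applies unchanged and bounds the additional error by $n^{-\gamma-1}$. ∎

### S.2 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We begin with a standard likelihood ratio argument (compare Wong and Shen, 1995). Given $H\in\mathcal H_J$ with $J\le n$, move its atoms to a fixed $n^{-2}$-net of $\mathcal K$ of polynomial size. Replace its proportions $p_j$ by numbers proportional to $\lceil n^2p_j\rceil$; these are at least $p_j/(1+1/n)$. The resulting $H'$ belongs to a fixed set of at most $n^{CJ}$ measures, and
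$$
\log f_{H'}(z)\ge\log f_H(z)-C\|z\|^2/n\quad\text{for all }z.
$$
Hence $\ell(H')\ge\ell(H)-CP_n(\|z\|^2)$. Also $h^2(H,H')\le C/n$, since $h^2$ is bounded by the Kullback–Leibler divergence.

For fixed $H'$, we have $E\exp[\{\ell(H')-\ell(H_0)\}/2]\le\exp\{-nh^2(H',H_0)\}$. Apply Markov's inequality and a union bound over $H'$ and $J$, and use $h^2(H,H_0)\le2h^2(H',H_0)+C/n$. With high probability,
$$
\ell(H)-\ell(H_0)+nh^2(H,H_0)\le CJL\quad\text{for all }J\le n,\ H\in\mathcal H_J.\tag{4}
$$
For $J\ge J_0$ we have $\ell(\tilde H_J)\ge\ell(H_0)-2\Delta$. Part (i) follows from (4) and Theorem 1.

For (ii), $\mathcal H_{J_0}$ is weakly compact, and $\log f_H(z)$ is continuous in $H$ with the integrable envelope (1). Thus $\ell/n$ converges uniformly to its expectation, whose unique maximizer is $H_0$. Since $\Delta/n\to0$ in probability, both $\hat\theta_{J_0}$ and $\tilde\theta_{J_0}$ are consistent.

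Near $\theta_0$, the derivatives of order $j\le3$ of the log-density in $\theta$ are bounded by $C\|z\|^{2j}$. So, with high probability, $-\nabla^2\ell/n\succeq M/2$ on a fixed ball around $\theta_0$. As $\nabla\ell(\hat\theta_{J_0})=0$,
$$
\tfrac14n\lambda_{\min}(M)\|\tilde\theta_{J_0}-\hat\theta_{J_0}\|^2\le\ell(\hat\theta_{J_0})-\ell(\tilde\theta_{J_0})\le2\Delta .
$$
Part (ii) follows from (2).

For (iii), take $C$ so large that $\Delta\to0$ in probability. The last display gives $\tilde\theta_{J_0}-\hat\theta_{J_0}=o_P(n^{-1/2})$. Expanding the score equation gives $\sqrt n(\hat\theta_{J_0}-\theta_0)\to N(0,M^{-1})$.

For $J<J_0$, uniform convergence and identifiability give $\ell^*(\tilde H_J)\le\ell^*(\tilde H_{J_0})-cn$ with high probability. For all $J_0<J\le n$, (4) gives
$$
\ell^*(\tilde H_J)-\ell^*(\tilde H_{J_0})\le CJL+2\Delta<(J-J_0)L^2
$$
with high probability. Hence $P(\tilde J=J_0)\to1$.

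Finally, the subsample matches $\sum_i\|z_i\|^6$ because $m\ge6$. Near $\theta_0$, the function $(\ell^*-\ell)/n$ therefore has third derivatives of order $O_P(1)$, and it is bounded by $1/n$ with high probability. Second differences with step $n^{-1/3}$ show that its Hessian is $O_P(n^{-1/3})$ on a smaller ball. The last assertion follows. ∎

*Proof of Corollary 1.* Each supremum of the log-likelihood changes by at most $\Delta$, which gives (i). The ratio of the two posterior densities is at least $e^{-2\Delta}$, which gives (ii).

For (iii), put $s_i=f_{\tilde H}(z_i)/f_{\hat H}(z_i)$. The derivative of $\ell$ at $\hat H$ towards $\tilde H$ is nonpositive, so $\sum_i(s_i-1)\le0$. Also $\sum_i\log s_i\ge-2\Delta$. Each nonnegative term $s_i-1-\log s_i$ is thus at most $2\Delta$, and (iii) follows. ∎

### S.3 Two Lemmas for the Lower Bounds

We first show that two-component likelihoods determine the averages of band-limited functions of a quadratic transform of the data. We then construct many such functions that are concentrated on disjoint sets. Assumptions 1, 2 and 4 are in force.

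Let $\beta_1$ be the coefficient vector of a true component. Choose an interior point $(\beta_\circ,\sigma_\circ)$ of $\mathcal K$ whose slope vector differs from that of $\beta_1$, and let $v_\circ$ be its index. Choose $\delta_0\in(0,1]$ so that $v_\circ\pm\delta/2$ index points of $\mathcal K$ whenever $\|\delta\|\le\delta_0$. Define
$$
Q(z)=(v_\circ^Tz)\,z\in\mathbb R^{d+1}.
$$
Write $\|\psi\|_{C^1}=\|\psi\|_\infty+\|\nabla\psi\|_\infty$. The next proof uses a Fourier representation by ridge functions, a device from neural network approximation (Irie and Miyake, 1988).

**Lemma 2.** *Let $\mu$ be a finitely supported signed measure with $|\mu(\log f_H)-w_0|\le\varepsilon$ for some $w_0$ and all $H\in\mathcal H_2$. Let $F(q)=\int\psi(\omega)e^{\mathrm i\omega^Tq}d\omega$, where $\psi$ is smooth and supported in $\{\|\omega\|\le\Omega\}$, $\Omega\ge1$. Then*
$$
|\mu(F\circ Q)|\le e^{C\Omega}\|\psi\|_{C^1}\,\varepsilon .
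$$

*Proof.* The functions $1$, $\sigma^{-2}$ and $\log\sigma$ are linearly independent near $\sigma_\circ$. Hence the constant function $1$ is a linear combination, with coefficients summing to zero, of three one-component log-densities with coefficient vector $\beta_\circ$. This gives $|\mu(1)|\le C\varepsilon$.

Put $T=\Omega/\delta_0$. Consider first $\rho(s)=\int\xi(\lambda)e^{\mathrm i\lambda s}d\lambda$, with $\xi$ smooth and supported in $[T,2T]$. Let $S(s)=\log(1+e^s)$. Its second derivative is the logistic density, whose Fourier transform is $\pi\lambda/\sinh(\pi\lambda)$. Define the Schwartz functions
$$
G(b)=\int\xi(\lambda)\frac{\sinh(\pi\lambda)}{\pi\lambda}e^{\mathrm i\lambda b}d\lambda,\qquad g=G''.
$$
Then $\int g=0$, and two integrations by parts give $\int S(s-b)g(b)\,db=\rho(s)$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$
\|g\|_1\le C\|(1+|b|)g\|_2\le e^{CT}\|\xi\|_{C^1}.
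$$

Fix $\|\delta\|\le\delta_0$ and put $v_\pm=v_\circ\pm\delta/2$. Then $\log(\phi_{v_-}/\phi_{v_+})=\delta^TQ+c_\delta$ for a real constant $c_\delta$. Let $H_b$ put mass $p$ on $v_-$ and $1-p$ on $v_+$, where $p/(1-p)=e^{-b-c_\delta}$. Then
$$
\log f_{H_b}=\log\phi_{v_+}+S(\delta^TQ-b)-S(-c_\delta-b).
$$
Consequently, at every $z$,
$$
\int g(b)\log f_{H_b}(z)\,db=\rho(\delta^TQ(z))-\rho(-c_\delta).
$$
Integrating against $\mu$ and using $\int g=0$, we obtain
$$
|\mu\{\rho(\delta^TQ)\}|\le\varepsilon\|g\|_1+\|\rho\|_\infty|\mu(1)|\le e^{CT}\|\xi\|_{C^1}\varepsilon.\tag{5}
$$

Now fix a smooth function $\nu$ supported in $[1,2]$ with $\int\nu=1$, and put $\xi_\delta(\lambda)=T^{-1}\nu(\lambda/T)\lambda^{d+1}\psi(\lambda\delta)$. The substitution $\omega=\lambda\delta$, for each $\lambda$, shows that
$$
F(q)=\int_{\|\delta\|\le\delta_0}\int\xi_\delta(\lambda)e^{\mathrm i\lambda\delta^Tq}\,d\lambda\,d\delta .
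$$
Since $\|\xi_\delta\|_{C^1}\le CT^{d}\|\psi\|_{C^1}$, the result follows from (5). ∎

**Lemma 3.** *For all sufficiently large $t$ and all $m\ge t$, there are $N\asymp m^dt^{\kappa-d}$ disjoint balls $B_k$, with centres $\zeta_k$ and radius $c/(mR_t)$, and real functions $\chi_k$ on $\mathbb R^{d+1}$, with the following properties.*

*(a) On each $B_k$, the density of $(u,y)$ is at least $e^{-Ct}$, and every $\chi_l\circ Q$ is $CmR_t$-Lipschitz.*

*(b) On $B_k$, $\chi_k\circ Q\ge3/4$ and $\sum_{l\ne k}|\chi_l\circ Q|\le1/4$. The matrix $\{\chi_k(Q(\zeta_l))\}$ is symmetric.*

*(c) $\chi_k(q)=\int\psi_k(\omega)e^{\mathrm i\omega^Tq}d\omega$, where $\psi_k$ is smooth and supported in $\{\|\omega\|\le Cm\}$, with $\|\psi_k\|_1\le C$ and $\|\psi_k\|_{C^1}\le m^C$.*

*Proof.* If $\alpha=\infty$, let $\mathcal B$ be the ball in Assumption 4. Otherwise let $\mathcal B\subset\mathbb R^{d-1}$ be a closed ball on which the inner product with the slope part of $\beta_1-\beta_\circ$ is positive. Put
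$$
W_t=\{z:u\in t^{1/\alpha}\mathcal B,\ \sqrt t\le y-x^T\beta_1\le2\sqrt t\}.
$$
By Assumptions 2 and 4, the density is at least $e^{-Ct}$ on $W_t$. On this set $\|z\|\le CR_t$, and for large $t$,
$$
v_\circ^Tz=\{(y-x^T\beta_1)+x^T(\beta_1-\beta_\circ)\}/\sigma_\circ\ge cR_t .
$$
We claim that
$$
cR_t\|z-z'\|\le\|Q(z)-Q(z')\|\le CR_t\|z-z'\|\qquad(z,z'\in W_t).\tag{6}
$$
The upper bound is immediate. For the lower bound, write $s=v_\circ^Tz$ and $s'=v_\circ^Tz'$. Since $s^2=v_\circ^TQ(z)$ and $s+s'\ge cR_t$, we have $|s-s'|\le C\|Q(z)-Q(z')\|/R_t$. Now use the identity $s(z-z')=Q(z)-Q(z')-(s-s')z'$.

The set $W_t$ is a fixed shear of a cylinder with volume of order $t^{(d-1)/\alpha+1/2}$. By (3), it contains $N\asymp m^dt^{\kappa-d}$ disjoint balls of radius $1/(mR_t)$. Call their centres $\zeta_k$. By (6), the points $q_k=Q(\zeta_k)$ are $c_1/m$-separated for some $c_1>0$.

Fix a real even function $\chi$ with $\chi(0)=1$ whose Fourier transform is smooth and supported in the unit ball. Put $\chi_k(q)=\chi\{Km(q-q_k)\}$. We have $|\chi(q)|\le C\|q\|^{-d-2}$, and at most $C2^{j(d+1)}$ of the $q_l$ lie within $2^{j+1}c_1/m$ of $q_k$. Therefore
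$$
\sum_{l\ne k}|\chi_l(q)|\le CK^{-d-2}\sum_{j\ge0}2^{-j}\qquad\text{if }\|q-q_k\|\le c_1/(2m).
$$
Choose the constant $K\ge1$ so that this is at most $1/4$. Then let $B_k$ have radius $c/(mR_t)$ with $c$ small. Properties (a) and (b) follow from (6). Property (c) follows by scaling and translation, since $\|q_k\|\le CR_t^2\le m^C$. ∎

### S.4 Proof of Theorem 3

We integrate a square that vanishes at all the nodes, as in classical lower bounds for cubature (Stroud, 1971).

Apply Lemma 3 with $t=c_2t_*$ and $m=C_2\Lambda$. First choose $c_2\le1$ so small that the density bound in (a) is at least $n^{-\eta/2}$. Then choose $C_2\ge1$ so large that $N\ge r+1$, which is possible by (3). Keep $r+1$ of the balls.

Since $m^d\le Cr\le Cn^{1-\eta}$ and $R_t\le L^C$, for large $n$,
$$
P(B_k)\ge ce^{-Ct}(mR_t)^{-d}\ge\max(e^{-Cm},\,n^{-1+\eta/4}).
$$
By Chernoff's inequality and a union bound, with high probability $P_n(B_k)\ge P(B_k)/2$ for every $k\le r+1$. We work on this event, which does not depend on the nodes or weights.

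Take any $z_i'$ and $w_i$. Put $\mu=nP_n-\sum_{i=1}^rw_i\delta_{z_i'}$, where $\delta_z$ is a unit mass, and let $\varepsilon$ be the supremum in the theorem. The $r$ linear equations
$$
\sum_{k=1}^{r+1}a_k\chi_k(Q(z_i'))=0,\qquad i=1,\dots,r,
$$
have a real solution with $\max_k|a_k|=|a_{k_0}|=1$. Let $F=(\sum_ka_k\chi_k)^2$. The function $F\circ Q$ is nonnegative and vanishes at every $z_i'$. By (b), it is at least $1/4$ on $B_{k_0}$. Hence
$$
\mu(F\circ Q)=nP_n(F\circ Q)\ge ne^{-Cm}.
$$

On the other hand, $F$ has the form required by Lemma 2, with $\psi=\sum_{k,l}a_ka_l\,\psi_k*\psi_l$. By (c), we may take $\Omega\le Cm$, and $\|\psi\|_{C^1}\le CN^2m^C\le e^{Cm}$. Lemma 2 gives $\mu(F\circ Q)\le e^{Cm}\varepsilon$. Comparing the two bounds yields $\varepsilon\ge ne^{-C\Lambda}$. ∎

### S.5 Proof of Theorem 4

*Upper bound.* By Theorem 1, $r=O(L^\kappa)$ rows give $\Delta\le1/2$ with high probability. The weights lie in $[0,n]$ and sum to $n$, and $\max_i\|z_i\|\le n$ with high probability. Round all retained coordinates and weights to multiples of $n^{-4}$. By (1) and $\|\nabla_z\log f_H\|\le V^2\|z\|$, this changes $\ell^*$ by $o(1)$, uniformly in $H$. Each stored number takes $O(L)$ bits.

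*Lower bound.* Put $\tau=1/(d+2)$. Apply Lemma 3 with $m=t=c_3L$ for a small constant $c_3$, so that $N\asymp L^\kappa$. By (a), the ball of radius $n^{-\tau}$ around $\zeta_k$ has probability at least $ce^{-Ct}n^{-\tau d}\ge n^{\tau-1}$. Choose a subset $B_k'$ of this ball with probability exactly $n^{\tau-1}$.

Condition on which rows fall outside $\bigcup_kB_k'$ and on their values. With high probability, the number $n'$ of remaining rows lies in $[Nn^\tau/2,\,2Nn^\tau]$; assume that it does. The counts $n_k$ in the sets $B_k'$ are then multinomial with equal cell probabilities. They are distributed as independent Poisson variables of mean $n'/N$ conditioned to sum to $n'$, an event of probability at least $c/\sqrt{n'}$. Every value of the count vector therefore has conditional probability at most
$$
C\sqrt n\,(Cn^{-\tau/2})^N.\tag{7}
$$

Call a data set *successful* if $\sup_{\mathcal H_2}|\check\ell-\ell|\le1$. Consider two successful data sets that agree with the conditioning and are encoded by the same string. Let their counts be $n_k$ and $\bar n_k$. The difference $\mu$ of their counting measures satisfies the hypothesis of Lemma 2 with $\varepsilon=2$. By (c), if $c_3$ is small enough,
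$$
|\mu(\chi_k\circ Q)|\le e^{Cm}\le n^{\tau/8}\quad\text{for all }k.
$$
The common rows cancel in $\mu$. Moving each other row to the centre of its ball changes $\mu(\chi_k\circ Q)$ by at most $Cn'n^{-\tau}mR_t\le L^C$, by (a). Thus
$$
\Big|\sum_l\chi_k(Q(\zeta_l))(n_l-\bar n_l)\Big|\le2n^{\tau/8}\quad\text{for all }k.
$$
The diagonal dominance in (b) gives $\max_k|n_k-\bar n_k|\le4n^{\tau/8}\le n^{\tau/4}$ for large $n$.

The successful data sets with a given string therefore have at most $(3n^{\tau/4})^N$ different count vectors. By (7), their total conditional probability is at most $n^{-\tau N/5}$ for large $n$. Summing over the strings, the probability of success is at most $o(1)+2^Bn^{-\tau N/5}$. Since $NL\asymp L^{\kappa+1}$, this tends to zero when $B\le cL^{\kappa+1}$ with $c$ small. ∎
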